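\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ve}{\bm\varepsilon}
\newcommand{\tH}{\tilde H}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Nonparametric assessment of spatial trends simultaneously over all bandwidth matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parametric spatial trend can be checked through the $L_2$-distance between a kernel fit and a smoothed parametric fit. \citet{source} stated a normal limit for this statistic, under fixed design and correlated errors, along one sequence of bandwidth matrices of bounded eccentricity. Here the statistic is studied as a random field indexed by the bandwidth matrix. Its probability of staying between two arbitrary boundaries, over matrices of different sizes, shapes and orientations, is approximated by that of a Gaussian field depending only on the kernel. The marginal case gives the earlier limit with corrected constants, without its fourth-moment identity or its eccentricity bound. An explicit level formula is obtained for curved critical boundaries, and the resulting tests have exact asymptotic minimax power. In particular, a single test detects a standardized drift exceeding $\{2\log\log(h_+/h_-)+2\sum_{i<j}|\log(\lambda_i/\lambda_j)|\}^{1/2}$ by a diverging amount at any matrix with eigenvalues $\lambda_i\in[h_-,h_+]$, and this boundary is sharp.
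\end{abstract}
\textit{Keywords:} Parametric spatial trends, Goodness-of-fit test, Bandwidth matrix, Gaussian approximation, Minimax power

\section{Introduction}

A geostatistical analysis commonly splits a spatial process into a trend and a correlated error, and describes the former by a parametric surface. The adequacy of the surface can be judged by smoothing the residuals and measuring the size of the result. For independent errors, the $L_2$ version of this idea was analyzed by \citet{hm}. Serial correlation was treated by \citet{gv} and \citet{bd}, and spatial correlation under random design by \citet{test}; \citet{gq} give a series-based test under spatial dependence. The starting point of this work is Theorem 1 of \citet{source}. It states that, under fixed design, the Nadaraya--Watson version of the statistic is asymptotically normal along a deterministic sequence of bandwidth matrices whose eigenvalues have bounded ratios.

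In practice the test is run for many bandwidths, and a limit theorem for one sequence does not control the resulting error rate. Tests that select from a finite grid of smoothing parameters were developed by \citet{hs} and \citet{gl}; see \citet{hsr} for a recent kernel version. Their critical values grow like $\sqrt{\log\log n}$, a cost which is unavoidable \citep{spok} and also appears in the extreme value limit of \citet{fan}. For a kernel estimator at a point, \citet{ak} obtained a Gaussian process, stationary in the logarithm of a scalar bandwidth. Limit fields indexed by the tuning parameters of reproducing kernel tests are studied in \citet{ddt}, and maxima of linear filters over scales and rotations in \citet{sssw}. None of these works gives the joint law of the $L_2$ statistic over bandwidth matrices, and no such result seems to be available even for independent errors.

That joint law is the main result of this paper. The matrices form a curved space with exponential volume growth, so that polynomially many of them give nearly independent statistics. At the same time, the largest bandwidths may vanish arbitrarily slowly, and there the statistic approaches normality arbitrarily slowly. Both features are handled by an approximation whose accuracy adapts to the bandwidth. Because it holds for arbitrary boundaries, the critical value may depend on the shape of the matrix, in the spirit of the scale-dependent calibration of \citet{ds}. As a consequence, all shapes and orientations can be searched without raising, asymptotically, the critical value used for scalar bandwidths.

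Section \ref{sec:inf} presents the statistic, the assumptions and the main theorem, and compares it with the earlier one. Calibration and power are the subject of Section \ref{sec:practice}, and Section \ref{sec:disc} discusses the scope of the results. The theorems are proved in the Appendix.

\section{Simultaneous inference for spatial trends}\label{sec:inf}

Let $D\subset\R^d$ be a bounded open set of unit volume. At fixed sites $s_1,\dots,s_n\in D$, one observes
\[
Z_i=m(s_i)+\varepsilon_i,\qquad i=1,\dots,n.
\]
The sites, the trend and the law of $\ve=(\varepsilon_1,\dots,\varepsilon_n)'$ may depend on $n$, and $\Sigma$ is the covariance matrix of $\ve$. The null hypothesis is $H_0:m\in\{m_\beta,\ \beta\in\mathcal B\}$, with $\mathcal B\subset\R^p$.

\subsection{Trend estimation and test statistic}

Let $\hat\beta$ estimate a deterministic $\beta_n\in\mathcal B$, which is the true parameter under $H_0$. Denote by $\hat\ve$ the vector of residuals $Z_i-m_{\hat\beta}(s_i)$, and by $\Delta$ the vector of deviations $m(s_i)-m_{\beta_n}(s_i)$. For a symmetric positive definite matrix $H$ with determinant $|H|$, put
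\[
K_H(s)=|H|^{-1}K(H^{-1}s),\qquad \hat f_H(s)=\frac1n\sum_{i=1}^nK_H(s_i-s),\qquad \ell(H)=1+\bigl|\log|H|\bigr|.
\]
The statistic of \citet{source} compares the Nadaraya--Watson smooths of the data and of the parametric fit:
\[
T_n(H)=n|H|^{1/2}\int\Bigl\{\frac{\sum_iK_H(s_i-s)\hat\varepsilon_i}{\sum_iK_H(s_i-s)}\Bigr\}^2w(s)\,ds=\hat\ve'A_H\hat\ve,
\]
where $w$ is a weight function and
\[
A_H(i,j)=n^{-1}|H|^{1/2}\int K_H(s_i-s)K_H(s_j-s)\hat f_H^{-2}(s)w(s)\,ds.
\]
Write $K^{(j)}$ for the $j$-fold convolution of $K$. The limit object is the continuous centered Gaussian field $G(H)$ with unit variance and covariance
\[
R(H,\tH)=\int\phi_H\phi_{\tH},\qquad \phi_H(x)=\{|H|K^{(4)}(0)\}^{-1/2}K^{(2)}(H^{-1}x).
\]

\subsection{Trend model assessment over a set of bandwidths}

Let $\cH_n$ be a nonempty set of bandwidth matrices. The conditions below are used.

\begin{enumerate}[{(A}1)]
\item $K$ is a spherically symmetric Lipschitz density supported in the unit ball. The weight $w\ge0$ is Lipschitz, not identically zero, and has compact support in $D$.
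\item $\E\varepsilon_i=0$ and $\sup_{n,i}\E|\varepsilon_i|^r<\infty$ for every $r$.
\item There are $a_n\ge n^{-1/d}$ and $C_0$ such that, for every $k\ge1$ and $t\ge1$, the strong mixing coefficient between the errors at two sets of sites at distance at least $ta_n$ is at most $C_kn^{C_0}t^{-k}$.
\item For every $\epsilon>0$, each ball of radius $a_n$ contains at most $C_\epsilon n^{1+\epsilon}a_n^d$ sites.
\item For some $\delta>0$, put $\omega_n=n^\delta a_n$, and let $\cQ_n$ consist of the cubes $\omega_n(z+[0,1)^d)$, $z\in\mathbb Z^d$, contained in $D$. There are $c_0>0$ and $\tau_n\asymp na_n^d$ such that, uniformly in $Q\in\cQ_n$,
\[
\frac{\#\{i:s_i\in Q\}}{n\omega_n^d}=1+O(n^{-c_0}),\qquad
\frac{\Var(\sum_{s_i\in Q}\varepsilon_i)}{\tau_nn\omega_n^d}=1+O(n^{-c_0}).
\]
\item On a convex set containing $\mathcal B$, the first and second derivatives of $m_\beta(s)$ in $\beta$ are uniformly bounded. Moreover, $U_n=(n/\tau_n)^{1/2}\|\hat\beta-\beta_n\|=O_p(1)$.
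\item For some $\theta_n\to0$ and all $H\in\cH_n$, $\lmin(H)\ge n^\delta\omega_n$ and $\lmax(H)\ell^4(H)\le\theta_n$.
\item For some $C$ and all $H\in\cH_n$, $\|\Delta\|^2\le C\tau_n|H|^{-2/3}$.
\end{enumerate}

The number $a_n$ is the range of dependence and $\tau_n$ is a long-run variance. The choice $a_n=n^{-1/d}$ is the increasing-domain setting of \citet{source}. Larger ranges, for which $\tau_n\to\infty$, are allowed, and stationarity is not required. Assumption (A8) is void under $H_0$.

The basic example is the regular grid in $(0,1)^d$ with a stationary covariance $\mathcal C_n$ such that $|\mathcal C_n(z)|\le C_k(1+\|z\|/a_n)^{-k}$ for all $k$. Let $\tau_n=\sum_z\mathcal C_n(z)$, the sum running over the grid lags, and assume the nondegeneracy condition $\tau_n\ge cna_n^d$. Then (A4) and (A5) hold for every $\delta$, since a shift by $z$ moves a fraction $O(\|z\|/\omega_n)$ of the sites out of a cube. For Gaussian errors, the mixing coefficient is at most the largest canonical correlation. Hence they satisfy (A3) whenever $\lmin(\Sigma)\ge n^{-C}$, for instance in the presence of a nugget.

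The standardized statistic is $S_n(H)=V_n^{-1/2}\{T_n(H)-b_{0H}-b_{1H}\}$, with
\[
b_{0H}=\tr(A_H\Sigma),\qquad b_{1H}=\Delta'A_H\Delta,\qquad V_n=\tau_n^2V_0,\qquad V_0=2K^{(4)}(0)\int w^2.
\]

\begin{theorem}\label{th:main}
Under Assumptions \textnormal{(A1)--(A8)}, there are $c,C>0$ such that, for all large $n$,
\begin{multline}\label{eq:main}
\sup_{u_1,u_2}\bigl|\PP(u_1\le S_n\le u_2\text{ on }\cH_n)-\PP(u_1\le G\le u_2\text{ on }\cH_n)\bigr|\\
\le C\theta_n^c+\PP(U_n>\theta_n^{-c}),
\end{multline}
where the supremum runs over all functions $u_1,u_2:\cH_n\to[-\infty,\infty]$. The right-hand side tends to zero.
\end{theorem}

For $\cH_n=\{H_n\}$, the theorem gives $S_n(H_n)\to_{\mathcal L}N(0,1)$. The bandwidths of \citet{source} satisfy $H\to0$, $n|H|\lmin^2\to\infty$ and $\lmax/\lmin=O(1)$, which imply (A7) with $a_n=n^{-1/d}$ and $\delta=1/\{d(d+2)\}$. Their alternatives $m=m_{\beta_0}+n^{-1/2}|H|^{-1/4}g$, with $g$ bounded, satisfy (A8), and $b_{1H}=\int(K_H*g)^2w+o(1)$ for continuous $g$. Even in this marginal case, their Gaussian identity for fourth moments and their bound on $\lmax/\lmin$ are removed. Their lower limit $n^{-1/(d+2)}$ for the bandwidth is reduced to $n^{-1/d+\epsilon}$, which is almost the spacing of the sites.

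Some points left unspecified in that paper are assumptions here: the regularity of the design, the distance in which mixing is measured, and the vanishing of $w$ near the boundary. Smoothness in $\beta$ is also added, because the Cauchy--Schwarz inequality alone bounds the cross term between the fit and the errors only by $O_p(1)$.

The constants in the arXiv version of that theorem need a correction. With $\sigma^2\rho_n$ the covariance function and $\rho_c=\lim n\int\rho_n$, they involve $\sigma^2(1+\rho_c)$ in the centering and $\sigma^4(1+\rho_c+2\rho_c^2)$ in the variance. The correct factors are $\tau_n$ and $2\tau_n^2$. Indeed, in the grid example with $K\in C^2$, the midpoint rule and the expansion $K^{(2)}(x)=K^{(2)}(0)+O(\|x\|^2)$ give
\[
b_{0H}=\tau_n|H|^{-1/2}\Bigl\{K^{(2)}(0)\int w+O\bigl(a_n^2/\lmin^2(H)\bigr)\Bigr\}.
\]
For $d\le2$ and the bandwidths of that paper, the remainder contributes $o(1)$. To see that the difference is real, take Gaussian errors with $\rho_n(s)=\rho(n^{1/d}s)$, where $\rho\ge0$ is a continuous correlation function vanishing for $\|s\|\ge1$. On the grid they are independent, so $\tau_n=\sigma^2$ although $\rho_c>0$.

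\section{The test in practice}\label{sec:practice}

\subsection{Calibration}

The unknown quantities are estimated by
\[
\hat b_{0H}=\sum_{\|s_i-s_j\|\le\omega_n}A_H(i,j)\hat\varepsilon_i\hat\varepsilon_j,\qquad
\hat\tau_n=\frac1{n\omega_n^d\,\#\cQ_n}\sum_{Q\in\cQ_n}\Bigl(\sum_{s_i\in Q}\hat\varepsilon_i\Bigr)^2.
\]
Put $\hat S_n(H)=\{T_n(H)-\hat b_{0H}\}/(\hat\tau_nV_0^{1/2})$. Given a boundary $u_n$, the null hypothesis is rejected when $\hat S_n(H)>u_n(H)$ for some $H\in\cH_n$.

An explicit formula for the level requires some geometry. Let $\cP$ be the family of scalar, diagonal or arbitrary bandwidth matrices, with dimension $q=1$, $d$ or $d(d+1)/2$, respectively. Let $\varrho(H,\tH)$ be the Euclidean norm of the logarithms of the singular values of $H^{-1}\tH$. This is half the affine-invariant Riemannian distance between $H^2$ and $\tH^2$, and $\vol$ denotes the corresponding volume on $\cP$. The first two families are Euclidean in the coordinates $\log H$. In the third, a symmetric function $f$ of the log-eigenvalues satisfies \citep[Chapter 4]{terras}
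\begin{equation}\label{eq:vol}
\int f\,d\vol=c_d\int_{\R^d}f(x)\prod_{i<j}\sinh|x_i-x_j|\,dx,
\end{equation}
where $c_d=(2\pi)^{d(d-1)/4}\prod_{j=1}^d\Gamma(3/2)/\Gamma(1+j/2)$ in the present normalization. For sequences $h_-,h_+$ with $t_n=\log(h_+/h_-)\ge2$, consider
\begin{equation}\label{eq:box}
\cH_n=\{H\in\cP:\ h_-\le\lmin(H)\le\lmax(H)\le h_+\}.
\end{equation}
A boundary $u_n:\cP\to(0,\infty)$ is called \emph{regular} if $\inf u_n\to\infty$ and $u_n^2$ is $\varrho$-Lipschitz with a constant independent of $n$. Define
\[
J=\frac{\int\|x\|^2\|\nabla K^{(2)}(x)\|^2dx}{K^{(4)}(0)},\qquad \Lambda_0=\frac Jd-\frac d4,\qquad \Lambda_1=\frac{2J}{d(d+2)},
\]
\[
\psi(u)=\frac{(\Lambda_0\Lambda_1^{q-1})^{1/2}}{(2\pi)^{(q+1)/2}}\,u^{q-1}e^{-u^2/2},\qquad M_n(B)=\int_B\psi(u_n)\,d\vol.
\]

\begin{theorem}\label{th:level}
Suppose that $H_0$ and \textnormal{(A1)--(A7)} hold.
\begin{enumerate}[(a)]
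\item The left-hand side of \eqref{eq:main} tends to zero with $\hat S_n$ in place of $S_n$.
\item If $\cH_n$ is given by \eqref{eq:box} and $u_n$ is regular, then
\[
\PP(\hat S_n\le u_n\text{ on }\cH_n)=\exp\{-M_n(\cH_n)\}+o(1).
\]
\end{enumerate}
\end{theorem}

By (a), any boundary can be calibrated by simulating $G$, with no variogram model. The level is then also controlled for every data-driven choice of $H$ in $\cH_n$. By (b), a regular boundary has asymptotic level $\alpha$ exactly when $M_n(\cH_n)\to-\log(1-\alpha)$.

\subsection{Power}

Suppose now that $m_\beta$ is linear in $\beta\in\R^p$ and that $\hat\beta$ is the ordinary least squares estimator. Let $\beta_n$ be the least squares coefficient of the vector $(m(s_i))_i$, with which $m$ is identified. Then $U_n$ does not depend on $m$. Assumption (A6) holds if the regressors are bounded, their normalized Gram matrix is uniformly nonsingular and $\|\Sigma\|_\op=O(\tau_n)$. For $x\in\R$, consider the local alternatives
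\[
\mathcal A_n(x)=\bigl\{m:\ \|\Delta\|^2\le\tau_n\omega_n^{-d/2},\ \ V_n^{-1/2}b_{1H}\ge u_n(H)+x\text{ for some }H\in\cH_n\bigr\}.
\]
The standard normal distribution function is denoted by $\Phi$.

\begin{theorem}\label{th:power}
In this setting, assume \textnormal{(A1)--(A7)}, with $\cH_n$ as in \eqref{eq:box} and $h_+\le n^{-\delta}$. Let $u_n$ be regular, with $M_n(\cH_n)\to-\log(1-\alpha)$ and $0<\alpha<1$. Fix $x\in\R$.
\begin{enumerate}[(a)]
\item The test has asymptotic level $\alpha$, and its infimum power over $\mathcal A_n(x)$ is at least $\alpha+(1-\alpha)\Phi(x)-o(1)$.
\item If the errors are Gaussian, every test of asymptotic level $\alpha$, even one that uses $\Sigma$, has infimum power over $\mathcal A_n(x)$ at most $\alpha+(1-\alpha)\Phi(x)+o(1)$.
\end{enumerate}
\end{theorem}

\subsection{Choice of the boundary}

The eccentricity of $H$ is measured by $\chi(H)=\sum_{i<j}|\log\{\lambda_i(H)/\lambda_j(H)\}|$.

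\begin{corollary}\label{cor}
Let $\cP$ contain all bandwidth matrices and let $t_n\to\infty$. For each $\alpha\in(0,1)$ there is a regular boundary with $M_n(\cH_n)\to-\log(1-\alpha)$ such that, uniformly in $H$,
\begin{equation}\label{eq:curved}
u_n(H)=\{2\log t_n+2\chi(H)\}^{1/2}+o(1).
\end{equation}
\end{corollary}

\begin{proof}
Take $u_n^2=2\chi+2(q+d)\log(1+\chi)+z$ with $z\ge1$. It is Lipschitz, because the ordered log-eigenvalues are. In \eqref{eq:vol} the product is at most $e^\chi$, and $\int_{[0,t_n]^d}(1+\chi)^{-d}dx\le Ct_n$. Hence $M_n(\cH_n)\le Ct_nz^{(q-1)/2}e^{-z/2}$. The region $\chi\le1$ gives a lower bound of the same order. The required value is therefore attained at some $z=2\log t_n+O(\log\log t_n)$, and \eqref{eq:curved} follows on taking square roots.
\end{proof}

For comparison, a constant boundary of level $\alpha$ equals $\{2\log\vol(\cH_n)\}^{1/2}+o(1)$. For scalar matrices this is $(2\log t_n)^{1/2}+o(1)$. For arbitrary matrices and $d\ge2$, the maximum of $\chi$ on $\cH_n$ is $\lfloor d^2/4\rfloor t_n$, and \eqref{eq:vol} gives the much larger value $(2\lfloor d^2/4\rfloor t_n)^{1/2}+o(1)$. When $h_+/h_-$ is a power of $n$, the two orders are $\sqrt{\log\log n}$ and $\sqrt{\log n}$. Up to $o(1)$, the curved boundary \eqref{eq:curved} equals the first value at scalar matrices and never exceeds the second. Thus one test attains the minimax power of Theorem \ref{th:power} for both problems.

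\section{Discussion}\label{sec:disc}

The normal limit of the $L_2$ statistic is one marginal of a Gaussian field on the space of bandwidth matrices. The field is the same for all designs, weights and error laws covered by the assumptions, and its geometry determines the cost of examining each shape.

All moments of the errors are assumed finite, as in \citet{source}, and the smallest eigenvalue must exceed the range of dependence by a small power of $n$. No optimality is claimed for the exponent $c$ in \eqref{eq:main} or for the power of $\ell$ in (A7). The alternatives in Theorem \ref{th:power} are defined through the smoothed distance $b_{1H}$, and not through smoothness classes. The results are asymptotic: no simulations are reported, and the bootstrap algorithms of \citet{source} are not analyzed.

\section*{Appendix. Proofs of the theorems}

The statistic is first coupled, uniformly in $H$, with a quadratic form in white noise (Lemma \ref{l:couple}). That form is then compared with $G$ (Lemma \ref{l:gauss}).

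Throughout, $n$ is large and $c,C>0$ are constants that may change from line to line. They do not depend on $n$ or $H$, and $c$ does not depend on the order $r$ of a moment. The $L^r$ norm of a random variable is $\|\cdot\|_r$, and $\|\cdot\|_F$ is the Frobenius or Hilbert--Schmidt norm. The relation $X\prec x$ means that $\|X\|_r\le C_{r,\epsilon}n^\epsilon x$ for all $r$ and $\epsilon>0$. It is preserved by maxima over polynomially many variables. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$.

The following known facts are used, where $\alpha(\cdot,\cdot)$ is the strong mixing coefficient.
\begin{enumerate}[(F1)]
\item $|\Cov(X,Y)|\le C\alpha(X,Y)^{1/2}\|X\|_4\|Y\|_4$ \citep[Chapter 1]{rio}.
\item Given a real variable $X$ and a $\sigma$-field $\mathcal F$, one can construct from them and an independent uniform variable a copy $X^*$ of $X$, independent of $\mathcal F$, with $\E|X-X^*|\le C\alpha(X,\mathcal F)^{1/2}\|X\|_2$ \citep[Chapter 5]{rio}.
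\item For $r>2$, a sum of independent centered variables $X_j$ can be coupled with a centered normal variable of equal variance at $L^r$ distance at most $C_r(\sum_j\E|X_j|^r)^{1/r}$ \citep{sak}. The quantile coupling, being optimal, achieves this for all $r$ at once.
\item If $g$ is a centered Gaussian vector in $\R^N$ with unit variances, then $\PP(g_j\le z_j+\eta\ \forall j)-\PP(g_j\le z_j\ \forall j)\le C\eta\sqrt{\log(2N)}$. This is Nazarov's inequality \citep[Lemma A.1]{cck}.
\end{enumerate}

\subsection*{Auxiliary results}

Let $I_1,I_2$ be the Wiener--It\^o integrals with respect to a white noise $W$ on $\R^d$, and put
\[
\kappa_H(x,y)=|H|^{1/2}\int K_H(x-s)K_H(y-s)w(s)\,ds,\qquad Y(H)=V_0^{-1/2}I_2(\kappa_H).
\]
Kernels are identified with their integral operators. The maps $H\mapsto(AH^2A')^{1/2}$, with $A$ invertible, are isometries of $\varrho$. They preserve the law of $G$, because they turn $\phi_H(x)$ into $|\det A|^{-1/2}\phi_H(A^{-1}x)$. With $A$ scalar, diagonal or arbitrary, they act transitively on the corresponding family $\cP$.

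Let $\cP_0=\{H:\lmax(H)\le1\}$. Its elements with $\ell(H)\le k$ lie within distance $k$ of the identity. By \eqref{eq:vol}, a ball of radius $k\ge1$ has volume at most $e^{Ck}$. Hence, for $\eta\le1$, an $\eta$-separated set of such elements has at most $e^{Ck}\eta^{-C}$ points.

Suppose that variables $X_j$ carry labels $\ell_j\ge1$, and that for each $k$ at most $e^{Ck}$ labels are below $k$. Bounding a maximum of $r$th powers by their sum gives, for $\gamma>0$ and all large $r$,
\begin{equation}\label{eq:union}
\bigl\|\sup_je^{-\gamma\ell_j}|X_j|\bigr\|_r\le C_{r,\gamma}\sup_j\|X_j\|_r.
\end{equation}

\begin{lemma}\label{l:geom}
For $H,\tH\in\cP_0$, one has $\|\kappa_H\|_F\le C$, $\|\kappa_H\|_\op\le C|H|^{1/2}$, and
\begin{gather}
0\le R(H,\tH)\le C\exp\bigl[-\tfrac12\max\{\varrho(H,\tH),|\ell(H)-\ell(\tH)|\}\bigr],\label{eq:decay}\\
\E Y(H)Y(\tH)=R(H,\tH)\{1+O(\lmax(H)+\lmax(\tH))\}.\label{eq:cov}
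\end{gather}
Let $X$ be $G$, $Y$ or the field $|H|^{-1/2}I_1(\kappa_Hv)$ with $\int v^2\le1$. Then $X$ has a continuous version. Its oscillation on a ball of radius $\eta\le1$ centered in $\cP_0$ has $L^r$ norm at most $C_r\eta$, and $\|\sup_{\cP_0}|H|^\gamma|X(H)|\|_r\le C_{r,\gamma}$ for every $\gamma>0$.
\end{lemma}

\begin{proof}
The kernel $\kappa_H$ vanishes outside a fixed bounded set and is at most $C|H|^{-1/2}\I\{\|H^{-1}(x-y)\|\le2\}$. This gives the two norm bounds, the second by Schur's test.

For \eqref{eq:decay}, use an isometry to move $H$ to the identity and $\tH$ to the diagonal matrix of the singular values $\sigma_i$ of $H^{-1}\tH$. Intersecting the supports gives
\[
R\le C\prod_i\sigma_i^{-1/2}\min(1,\sigma_i)=C\exp\Bigl(-\frac12\sum_i|\log\sigma_i|\Bigr).
\]
Since $K\ge0$ and $w$ is Lipschitz, $\kappa_H(x,y)=K^{(4)}(0)^{1/2}\phi_H(x-y)\{w(x)+O(\lmax(H))\}$. This yields \eqref{eq:cov}.

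If $\varrho=\varrho(H,\tH)\le2$, then $\|\tH^{-1}x\|/\|H^{-1}x\|\in[e^{-\varrho},e^\varrho]$, so that
\begin{equation}\label{eq:lip}
|K_H(x)-K_{\tH}(x)|\le C\varrho|H|^{-1}\I\{\|H^{-1}x\|\le e^2\}.
\end{equation}
Thus, within distance one of $\cP_0$, the difference $\kappa_H-\kappa_{\tH}$ obeys the norm bounds for $\kappa_H$ with an extra factor $\varrho$, and $\int(\phi_H-\phi_{\tH})^2\le C\varrho^2$. All moments are equivalent in a fixed Wiener chaos, so $\|X(H)\|_r\le C_r$ and $\|X(H)-X(\tH)\|_r\le C_r\varrho$. Kolmogorov's continuity theorem, in a chart transported by isometries, bounds the oscillation. The last claim follows from \eqref{eq:union} on a $1$-net of $\cP_0$.
\end{proof}

For independent centered pairs $(\xi_k,\zeta_k)$ and $r\ge2$, Burkholder's inequality gives
\begin{equation}\label{eq:ind}
\begin{split}
\|b'\xi\|_r&\le C_r\|b\|\max_k\|\xi_k\|_r,\\
\|\xi'B\zeta-\E\xi'B\zeta\|_r&\le C_r\|B\|_F\max_k\|\xi_k\|_{2r}\max_k\|\zeta_k\|_{2r}.
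\end{split}
\end{equation}
For the second bound, it is applied once to the diagonal and twice to each triangular part.

\begin{lemma}\label{l:mom}
Uniformly over deterministic vectors $b$ and matrices $B$,
\[
b'\ve\prec\tau_n^{1/2}\|b\|,\qquad \|B\ve\|\prec\tau_n^{1/2}\|B\|_F,\qquad \ve'B\ve-\tr(B\Sigma)\prec\tau_n\|B\|_F.
\]
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and an even $r$, and put $a=n^\epsilon a_n$. By (A4), the sites can be colored greedily with $N\le Cn^{(d+1)\epsilon}\tau_n$ colors so that sites of equal color are more than $2a$ apart.

Fix two colors, possibly equal, and let $B^\circ$ be the corresponding block of $B$. A site of one color has at most one site of the other within distance $a$. The sites of these colors therefore split into groups, more than $a$ apart, each with at most one site of each color. By (A2), (A3) and (F1), every mixed moment of order at most $2r$ differs negligibly from its value for independent groups. Expand the $r$th power of the centered form, and use $\sum|B^\circ_{ij}|\le n\|B^\circ\|_F$ together with \eqref{eq:ind}. This bounds the $L^r$ norm of the centered form by $C_{r,\epsilon}\|B^\circ\|_F$.

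The norms $\|B^\circ\|_F$ of the $N^2$ blocks add up to at most $N\|B\|_F$, which proves the third bound. The first is proved in the same way with one color. The second follows by applying the first to the rows of $B$.
\end{proof}

\begin{lemma}\label{l:couple}
Assume \textnormal{(A1)--(A5)} and \textnormal{(A7)}. For $H\in\cH_n$,
\begin{equation}\label{eq:A}
0\le A_H(i,j)\le Cn^{-1}|H|^{-1/2},\qquad\|A_H\|_F\le C,\qquad\|A_H\|_\op\le C|H|^{1/2}.
\end{equation}
On an extension of the probability space, $W$ can be chosen so that
\begin{equation}\label{eq:quad}
\sup_{\cH_n}\bigl|V_n^{-1/2}(\ve'A_H\ve-b_{0H})-Y(H)\bigr|\prec n^{-c}.
\end{equation}
Moreover, for every deterministic $v\in\R^n$,
\begin{equation}\label{eq:lin}
\E\sup_{\cH_n}|H|^{-5/12}|v'A_H\ve|\le C\tau_n^{1/2}\|v\|.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: block sums.} Split each $Q\in\cQ_n$ into $N=\lceil n^{\delta/2}\rceil^d$ equal subcubes. Call a site \emph{inner} if its distance to the boundary of its subcube is at least $n^{\delta/4}a_n$. By (A4), the other sites form a fraction $O(n^{-c})$ of those in $Q$. For a subcube $P$, let $\xi_P$ be the sum of the errors at its inner sites, divided by $(\tau_nn\omega_n^d)^{1/2}$. Put $\xi_Q=\sum_{P\subset Q}\xi_P$. Lemma \ref{l:mom}, (A4) and (A5) give $\xi_P\prec N^{-1/2}$ and $\Var\xi_Q=1+O(n^{-c})$.

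Apply (F2) to the subcubes in turn, with $\mathcal F$ generated by the earlier $\xi_P$ and the earlier uniform variables. This produces independent copies $\xi_P^*$ such that $\E|\xi_P-\xi_P^*|$ is negligible. By interpolation, so is every $L^r$ norm of this difference. Now apply (F3) separately to each $\xi_Q^*=\sum_{P\subset Q}\xi_P^*$. As $N^{1/r-1/2}\le N^{-1/4}$ for $r\ge4$, one obtains independent pairs $(\xi_Q^*,\zeta_Q)$ with
\[
\zeta_Q\sim N(0,1),\qquad \xi_Q^*-\zeta_Q\prec n^{-c}.
\]
Choose $W$ with $W(Q)=\omega_n^{d/2}\zeta_Q$ for all $Q\in\cQ_n$.

\emph{Step 2: kernels.} By (A7), points $x,\tilde x$ of the same cube satisfy $\|H^{-1}(x-\tilde x)\|\le\sqrt d\,n^{-\delta}$. Therefore
\[
|K_H(x-s)-K_H(\tilde x-s)|\le Cn^{-\delta}|H|^{-1}\I\{\|H^{-1}(x-s)\|\le2\}.
\]
For $s$ in the support of $w$, only cubes of $\cQ_n$ are involved, and (A5) gives $\hat f_H(s)=1+O(n^{-c})$. Let $\bar\kappa_H$ be the average of $\kappa_H$ over products of cubes. Put $\bar A_H(i,j)=n^{-1}\bar\kappa_H(s_i,s_j)$ if both sites are inner, and zero otherwise. If $o_i$ indicates that $s_i$ is not inner, then
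\begin{align*}
|\kappa_H-\bar\kappa_H|(x,y)&\le Cn^{-c}|H|^{-1/2}\I\{\|H^{-1}(x-y)\|\le3\},\\
|A_H-\bar A_H|(i,j)&\le Cn^{-1}|H|^{-1/2}(n^{-c}+o_i+o_j)\I\{\|H^{-1}(s_i-s_j)\|\le3\}.
\end{align*}
For each $i$, the last indicator selects at most $Cn|H|$ sites in cubes of $\cQ_n$, of which at most $Cn^{1-c}|H|$ are not inner. Summing squares, and applying Schur's test to each of the three terms, gives \eqref{eq:A} and
\[
\|A_H-\bar A_H\|_F\le Cn^{-c},\qquad\|A_H-\bar A_H\|_\op\le Cn^{-c}|H|^{1/2}.
\]
The same two bounds hold for $\kappa_H-\bar\kappa_H$.

\emph{Step 3: a fixed matrix.} Let $B_H$ be the matrix, indexed by cubes, of the values of $\omega_n^d\bar\kappa_H$. Then $\|B_H\|_F\le C$, $\|B_H\|_\op\le C|H|^{1/2}$, and
\[
\ve'\bar A_H\ve=\tau_n\xi'B_H\xi,\qquad \zeta'B_H\zeta-\tr B_H=I_2(\bar\kappa_H).
\]
In the centered form divided by $\tau_n$, replace successively $A_H$ by $\bar A_H$, $\xi$ by $\xi^*$, $\xi^*$ by $\zeta$, and $\bar\kappa_H$ by $\kappa_H$. Each change is $\prec n^{-c}$. The first is covered by Lemma \ref{l:mom} and the second is negligible. The third is covered by \eqref{eq:ind}, applied to $(\xi^*-\zeta)'B_H(\xi^*+\zeta)$, and the fourth by the equivalence of moments in a chaos. This is \eqref{eq:quad} for one $H$.

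Next, let $\tilde v_Q$ be the sum of $v_i$ over the inner sites of $Q$, divided by $(n\omega_n^d)^{1/2}$, and put $\bar v=\omega_n^{-d/2}\sum_Q\tilde v_Q\I_Q$. Then $\int\bar v^2\le C\|v\|^2$, $v'\bar A_H\ve=\tau_n^{1/2}\tilde v'B_H\xi$ and $\tilde v'B_H\zeta=I_1(\bar\kappa_H\bar v)$. The same replacements, now with operator norms, give
\begin{equation}\label{eq:lin2}
|H|^{-1/2}\{\tau_n^{-1/2}v'A_H\ve-I_1(\kappa_H\bar v)\}\prec n^{-c}\|v\|.
\end{equation}

\emph{Step 4: net argument.} Since $|H|\ge1/n$, the set $\cH_n$ has an $n^{-5}$-net of polynomial size, over which the bounds of Step 3 hold for the maximum. By \eqref{eq:lip}, the entries of $A_H$ differ by $O(n^{-5})$ from those at the nearest net point. Lemma \ref{l:geom} controls the corresponding changes in the Wiener integrals. Hence \eqref{eq:quad} holds, and \eqref{eq:lin2} holds for the supremum over $\cH_n$. Lemma \ref{l:geom} with $\gamma=1/12$ then gives \eqref{eq:lin}.
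\end{proof}

The next proof combines a smooth maximum with Malliavin interpolation, as in \citet{koike}. The difference is that each coordinate is smoothed at its own scale.

\begin{lemma}\label{l:gauss}
Let $\cH_n$ satisfy \textnormal{(A7)} and let $\theta_n^{1/9}\le\eta\le1$. Suppose that $X$ is a continuous field such that $|X-Y|\le\eta/\ell$ on $\cH_n$ with probability at least $1-\epsilon$. Then the left-hand side of \eqref{eq:main}, with $X$ in place of $S_n$, is at most $C\eta+\epsilon$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_n$, and note that $e^{-\ell(H)}\le\theta$ on $\cH_n$. For each $k$, take a maximal $e^{-k}$-separated subset of $\{H\in\cH_n:k\le\ell(H)<k+1\}$, and partition that set into cells of radius at most $e^{-k}$ around the chosen points. Call all these points $H_j$, and put $\ell_j=\ell(H_j)$. There are finitely many of them, and at most $e^{Ck}$ have $\ell_j\le k$. By Lemma \ref{l:geom}, \eqref{eq:union} and Markov's inequality, $Y$ and $G$ oscillate by at most $\eta/\ell_j$ on every cell $j$, except with probability $C\theta^{1/2}/\eta\le C\eta$.

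List every cell twice. Let $y$ and $g$ be the vectors with coordinates $\pm Y(H_j)$ and $\pm G(H_j)$. Let $z_j$ be the infimum over the cell of $u_2$ or of $-u_1$, according to the sign. Coordinates with $z_j=\infty$ can be dropped, and if some $z_j=-\infty$, both probabilities in \eqref{eq:main} vanish. Put
\[
p_y(s)=\PP(y_j\le z_j+s\eta/\ell_j\text{ for all }j),
\]
and define $p_g$ likewise. The probability for $X$ lies between $p_y(-3)$ and $p_y(3)$, up to $C\eta+\epsilon$. The one for $G$ lies between $p_g(-3)$ and $p_g(3)$, up to $C\eta$. Applying (F4) to each group $2^k\le\ell_j<2^{k+1}$ and adding the results,
\begin{equation}\label{eq:anti}
p_g(s)-p_g(-s)\le C\sum_{k\ge0}s\eta2^{-k}2^{k/2}\le Cs\eta,\qquad s>0.
\end{equation}

Choose a constant $L\ge1$ with $\sum_je^{-L\ell_j}\le C\theta$, and define
\[
F(x)=e^{-N(x)},\qquad N(x)=\sum_j\exp\{\eta^{-1}\ell_j^2(x_j-z_j)-s\ell_j\}.
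\]
Then
\begin{equation}\label{eq:sandwich}
p_y(s-L)-C\theta\le\E F(y)\le p_y(s+L)+C\theta,
\end{equation}
and the same holds for $g$. Differentiation shows that
\[
\sum_{j,k}\eta^2\ell_j^{-2}\ell_k^{-2}|\partial_{jk}F|\le(N^2+N)e^{-N}\le1.
\]
Write $y_j=I_2(f_j)$ and $\Gamma_{jk}=2\int I_1(f_j(x,\cdot))I_1(f_k(x,\cdot))\,dx$, and take $g$ independent of $y$. Gaussian integration by parts \citep[Chapter 6]{np} gives
\[
\E F(y)-\E F(g)=\frac12\int_0^1\E\sum_{j,k}(\Gamma_{jk}-\E g_jg_k)\,\partial_{jk}F(\sqrt t\,y+\sqrt{1-t}\,g)\,dt.
\]
In absolute value, this is at most $\eta^{-2}\E\max_{j,k}\ell_j^2\ell_k^2|\Gamma_{jk}-\E g_jg_k|$.

Here $\E\Gamma_{jk}=\E y_jy_k$. By \eqref{eq:decay}, \eqref{eq:cov} and (A7),
\[
\ell_j^2\ell_k^2|\E\Gamma_{jk}-\E g_jg_k|\le C\{\lmax(H_j)+\lmax(H_k)\}\ell_j^2\ell_k^2e^{-|\ell_j-\ell_k|/2}\le C\theta.
\]
The variable $\Gamma_{jk}-\E\Gamma_{jk}$ is twice the double integral of the symmetrized operator product $f_jf_k$. Bounding one factor in operator norm and the other in Hilbert--Schmidt norm shows that its $L^r$ norm is at most $C_re^{-\max(\ell_j,\ell_k)/2}$. Thus \eqref{eq:union}, applied to pairs with label $\max(\ell_j,\ell_k)$, gives
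\[
\E\max_{j,k}\ell_j^2\ell_k^2|\Gamma_{jk}-\E\Gamma_{jk}|\le C\theta^{1/3}.
\]
Consequently $|\E F(y)-\E F(g)|\le C\eta^{-2}\theta^{1/3}\le C\eta$. By \eqref{eq:sandwich}, $p_y(3)\le p_g(3+2L)+C\eta$ and $p_y(-3)\ge p_g(-3-2L)-C\eta$. Now \eqref{eq:anti} completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{th:main}}

Let $\mathbf e$ have entries $m_{\hat\beta}(s_i)-m_{\beta_n}(s_i)$. Then $\hat\ve=\ve+\Delta-\mathbf e$, $\|\mathbf e\|\le C\tau_n^{1/2}U_n$, and
\[
T_n(H)-b_{1H}-\ve'A_H\ve=2\Delta'A_H\ve-2\mathbf e'A_H\ve-2\mathbf e'A_H\Delta+\mathbf e'A_H\mathbf e.
\]
Below, $\Xi$ denotes variables that do not depend on $H$ and have bounded expectation. By \eqref{eq:A}, \eqref{eq:lin} and (A8), the first, third and fourth terms on the right are at most $\tau_n\Xi(1+U_n)^2|H|^{1/12}$ in absolute value.

For the second term, Taylor's formula gives $\mathbf e=\sum_{k=1}^p(\hat\beta-\beta_n)_kv_k+\mathbf r$, with deterministic $v_k$ such that $\|v_k\|\le Cn^{1/2}$, and with $\|\mathbf r\|\le CU_n^2\tau_nn^{-1/2}$. By \eqref{eq:lin}, the linear part contributes at most $\tau_n\Xi U_n|H|^{5/12}$. Lemma \ref{l:mom} and the net argument give $\sup_{\cH_n}\|A_H\ve\|\prec\tau_n^{1/2}$. Since (A7) implies $\tau_n/n\le Cn^{-2\delta d}$, the remainder contributes at most $\tau_n\Xi U_n^2n^{-c}$.

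Combine these bounds with \eqref{eq:quad} and $n^{-1}\le|H|$. For some $\gamma\in(0,1/12]$,
\begin{equation}\label{eq:rep}
|S_n(H)-Y(H)|\le\Xi(1+U_n)^2|H|^\gamma\qquad\text{for all }H\in\cH_n.
\end{equation}
Also, $|H|^\gamma\le C\theta_n^{\gamma/2}/\ell(H)$. If $\Xi\le\theta_n^{-\gamma/4}$ and $U_n\le\theta_n^{-\gamma/16}$, the right-hand side of \eqref{eq:rep} is therefore at most $C\theta_n^{\gamma/8}/\ell(H)$. Lemma \ref{l:gauss} and Markov's inequality give \eqref{eq:main} with $c=\gamma/16$.\qed

\subsection*{Proof of Theorem \ref{th:level}}

\begin{lemma}\label{l:est}
If \textnormal{(A1)--(A7)} hold and $\|\Delta\|^2\le\tau_n\omega_n^{-d/2}$, then
\[
|\hat\tau_n-\tau_n|+\sup_{\cH_n}|\hat b_{0H}-b_{0H}|=O_p(n^{-c}\tau_n).
\]
\end{lemma}

\begin{proof}
Both estimators have the form $\hat\ve'B\hat\ve$, where $B$ is symmetric and has $O(n\omega_n^d)$ nonzero entries per row. These entries are $O(n^{-1})$ for $\hat\tau_n$ and $O(n^{-1}|H|^{-1/2})$ for $\hat b_{0H}$. Since $\omega_n^d\le n^{-\delta d}|H|$, in both cases $\|B\|_F\le Cn^{-c}$ and $\|B\|_\op\le Cn^{-c}\omega_n^{d/2}$.

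The number $\tr(B\Sigma)$ differs from the target by $O(n^{-c}\tau_n)$. This follows from (A5) in the first case, and from (A3) and (F1) in the second. By Lemma \ref{l:mom} and the net argument, $\ve'B\ve-\tr(B\Sigma)$, $\Delta'B\ve$ and $\|\mathbf e\|\|B\ve\|$ are $O_p(n^{-c}\tau_n)$, uniformly in $H$. So is the remaining term, which is at most $\|B\|_\op\|\Delta-\mathbf e\|^2$.
\end{proof}

Lemma \ref{l:geom} gives $\sup_{\cH_n}|Y|\prec1$. Under $H_0$, \eqref{eq:rep} and Lemma \ref{l:est} then yield $\sup_{\cH_n}\ell|\hat S_n-Y|=o_p(1)$. Lemma \ref{l:gauss}, with $\eta\to0$ slowly, proves (a). Part (b) follows from (a) and the next lemma, whose proof adapts the classical block method for Gaussian extremes \citep{llr}.

\begin{lemma}\label{l:cross}
For $\cH_n$ as in \eqref{eq:box} and regular $u_n$,
\[
\PP(G\le u_n\text{ on }\cH_n)=e^{-M_n(\cH_n)}+o(1).
\]
Moreover, for any $H_n^*\in\cH_n$ and $y\in\R$,
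\[
\PP(G\le u_n\text{ on }\cH_n,\ G(H_n^*)\le y)=e^{-M_n(\cH_n)}\Phi(y)+o(1).
\]
\end{lemma}

\begin{proof}
Passing to a subsequence, assume $M_n(\cH_n)\to\mu$. The case $\mu=\infty$ follows from the finite case by adding constants to $u_n^2$, so let $\mu<\infty$. Write $B^{+\eta}$ for the open $\eta$-neighborhood of a set $B\subset\cP$, and $B^{-\eta}$ for the set of points whose open $\eta$-ball lies in $B$.

\emph{Step 1: local tails.} The map $H\mapsto\phi_H$ is continuously differentiable into $L^2$, and $1-R(H,\tH)=\frac12\int(\phi_H-\phi_{\tH})^2$. Let $\phi$ be its value at the identity. The derivative along $e^{tS}$ at $t=0$ is $-\frac12(\tr S)\phi-(Sx)'\nabla\phi$. Integrating by parts and averaging over spheres, its squared norm is
\[
J\,\frac{2\tr S^2+(\tr S)^2}{d(d+2)}-\frac{(\tr S)^2}4=\Lambda_1\tr S_0^2+\Lambda_0\frac{(\tr S)^2}d,
\]
where $S_0$ is the traceless part of $S$. Clearly $\Lambda_1>0$. Also $\Lambda_0>0$, since for scalar $S\ne0$ the derivative does not vanish at $x=0$.

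Theorem 2.1 of \citet{cl}, with exponent two, states the following. Suppose a centered Gaussian field on $\R^q$ has unit variance and correlation $1-\{\frac12+o(1)\}v'\Lambda(t)v$ between $t$ and $t+v$, locally uniformly, with $\Lambda$ continuous and positive definite. Then its supremum over a bounded Jordan measurable set $B$ exceeds $u\to\infty$ with probability asymptotic to $(2\pi)^{-(q+1)/2}u^{q-1}e^{-u^2/2}\int_B\det\Lambda(t)^{1/2}dt$. For $G$, in the chart $H=e^S$, this equals $\vol(B)\psi(u)$ by invariance.

Any set of diameter at most two can be moved into a fixed ball. There it can be approximated from inside and outside by unions of cubes of a fixed fine grid, and there are finitely many such unions. Hence, for fixed $\eta>0$ and uniformly over these sets $B$,
\begin{equation}\label{eq:tail}
\vol(B^{-\eta})-o(1)\le\PP(\sup_BG>u)/\psi(u)\le\vol(B^{+\eta})+o(1).
\end{equation}

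\emph{Step 2: cells.} The density $\psi(u_n)$ has a Lipschitz logarithm. For fixed $x$, each point of $\cH_n^{+x}$ is within bounded distance of a unit ball contained in $\cH_n$, as is seen by truncating its eigenvalues to $[eh_-,h_+/e]$. Fubini's theorem then gives $M_n(\cH_n^{+x})\le C_xM_n(\cH_n)=O(1)$.

The set $(\partial\cH_n)^{+2\eta}$ lies in the two slabs of $\cH_n^{+1}$ defined by $|\log(\lmax/h_+)|<2\eta$ and $|\log(\lmin/h_-)|<2\eta$. Each slab has at least $c/\eta$ disjoint images under the isometries $H\mapsto e^sH$, $0\le s\le1$, all of comparable mass. Therefore $M_n((\partial\cH_n)^{+2\eta})\le C\eta$.

Fix $0<\eta<\rho/4<1/4$. Let $\{H_j\}$ be a maximal $\rho$-separated subset of $\cH_n$, and let $O_j$ be the $\rho$-ball around $H_j$. These balls, and their $\eta$-neighborhoods, have bounded overlap, so $\sum_j\psi(u_n(H_j))\le C_\rho$. Hence $\mathcal S=\partial\cH_n\cup\bigcup_j\partial O_j$ satisfies $M_n(\mathcal S^{+2\eta})\le C_\rho\eta$. By \eqref{eq:tail}, applied to the sets $O_j\cap\mathcal S^{+\eta}$, the field $G$ exceeds $u_n$ on $\cH_n\cap\mathcal S^{+\eta}$ with probability at most $C_\rho\eta+o(1)$.

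The rest of $\cH_n$ is the union of the cells
\[
B_j=(\cH_n\cap O_j)\setminus\Bigl(\mathcal S^{+\eta}\cup\bigcup_{i<j}O_i\Bigr).
\]
The sets $B_j^{+\eta}$ are disjoint subsets of $\cH_n$, and the sets $B_j^{-\eta}$ cover $\cH_n\setminus\mathcal S^{+2\eta}$. Consider levels $z_j>0$ with $z_j^2=u_n^2(H_j)+O(\rho)$, such as the infimum or the supremum of $u_n$ on $O_j$. For any such levels, $\sum_je^{-z_j^2/2}\le C_\rho$, and \eqref{eq:tail} gives
\begin{equation}\label{eq:prod}
\prod_j\PP(\sup_{B_j}G\le z_j)=\exp\{-\mu+O(\rho)+O(C_\rho\eta)+o(1)\}.
\end{equation}

\emph{Step 3: decoupling.} Take a $z_j^{-3}$-net of $B_j$ with at most $Cz_j^{3q}$ points. By the oscillation bound of Lemma \ref{l:geom} and Gaussian concentration, the supremum over some $B_j$ exceeds the maximum over its net by more than $z_j^{-3/2}$ with probability at most $C\sum_jz_j^{3q}e^{-cz_j^3}=o(1)$. Shifts of this size change $z_j^2$ by $o(1)$ and do not affect \eqref{eq:prod}. It therefore suffices to decouple the nets.

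Correlations between different cells are at most some $\bar R<1$ depending on $\eta$. This follows from invariance, continuity, \eqref{eq:decay} and the injectivity of $H\mapsto\phi_H$. By the normal comparison lemma \citep[Theorem 4.2.1]{llr}, making the cells independent changes the probability that all net values stay below their levels by at most
\[
C_\eta\sum_{i\ne j,\ z_i\le z_j}(z_iz_j)^{3q}R_{ij}\exp\Bigl\{-\frac{z_i^2+z_j^2}{2(1+R_{ij})}\Bigr\},
\]
where $R_{ij}=\min(\bar R,Ce^{-\varrho_{ij}/2})$ and $\varrho_{ij}=\varrho(H_i,H_j)$. Regularity gives $z_j^2\le z_i^2+C(1+\varrho_{ij})$.

For each $i$, at most $C_\rho e^{Cz_i}$ indices $j$ satisfy $\varrho_{ij}\le z_i$. Together they contribute at most $C_\rho\exp\{Cz_i-z_i^2/(1+\bar R)\}=o(e^{-z_i^2/2})$. If $\varrho_{ij}>z_i$, then $z_j\le C\varrho_{ij}$, and the term is at most
\[
C\varrho_{ij}^{6q}e^{-\varrho_{ij}/2}e^{-(z_i^2+z_j^2)/2}=o(1)\,e^{-(z_i^2+z_j^2)/2}.
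\]
Both estimates are uniform, so the sum is $o(1)$. Letting $n\to\infty$, $\eta\to0$ and $\rho\to0$, in this order, proves the first claim.

\emph{Step 4: one additional coordinate.} Put $u^{(s)}=(u_n^2+s)^{1/2}$ for fixed $s\in\R$. Its mass tends to $\mu e^{-s/2}$. Let $O$ be the ball of radius $u_*=u_n(H_n^*)$ around $H_n^*$. It is covered by $e^{Cu_*}$ unit balls on which $u_n^2\ge u_*^2-Cu_*$. Thus $G$ exceeds $u^{(s)}$ on $O$ with probability $o(1)$.

Outside $O$, $u_nR(\cdot,H_n^*)\to0$ uniformly, by \eqref{eq:decay} and regularity. The field $G^\perp=G-R(\cdot,H_n^*)G(H_n^*)$ is independent of $G(H_n^*)$. For $\epsilon>0$, with probability tending to one, the following implications hold on $\cH_n\setminus O$:
\[
G\le u^{(s)}\ \Longrightarrow\ G^\perp\le u^{(s+\epsilon)}\ \Longrightarrow\ G\le u^{(s+2\epsilon)}.
\]
Use them with $s=0$ and $s=-2\epsilon$, apply the first claim, and let $\epsilon\to0$.
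\end{proof}

\subsection*{Proof of Theorem \ref{th:power}}

The set $\cH_n$ has diameter $O(\log n)$ and polynomial volume, and $M_n(\cH_n)$ is bounded away from zero. By regularity, $\sup_{\cH_n}u_n=O(\sqrt{\log n})$.

\emph{Part (a).} The level is given by Theorem \ref{th:level}. Take any sequence of trends in $\mathcal A_n(x)$, and let $H_n^*$ be a matrix at which the defining inequality holds. The vector $\mathbf e$ does not depend on $m$. Hence
\[
T_n(H)=T_n^0(H)+b_{1H}+2\Delta'A_H(\ve-\mathbf e),
\]
where $T_n^0$ is the statistic computed under $H_0$ from the same errors. Since $A_H$ is positive semidefinite, $\|A_H\Delta\|\le C|H|^{1/4}b_{1H}^{1/2}\le Cn^{-c}b_{1H}^{1/2}$. By Lemma \ref{l:mom} and the net argument, the last term is $O_p(n^{-c})(\tau_n+b_{1H})$, uniformly in $H$.

Apply \eqref{eq:rep} to $T_n^0$, and use Lemma \ref{l:est}. With probability tending to one,
\[
\hat S_n(H)\ge Y(H)-n^{-c}+(1-n^{-c})V_n^{-1/2}b_{1H}\qquad\text{for all }H\in\cH_n.
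\]
On this event, acceptance implies that $X=Y-n^{-c}$ satisfies $X\le u_n$ on $\cH_n$ and $X(H_n^*)\le-x+o(1)$. By Lemmas \ref{l:gauss} and \ref{l:cross}, this has probability $(1-\alpha)\Phi(-x)+o(1)$, as required.

\emph{Part (b).} The argument is a truncated second moment bound \citep[see][]{is}, with $M_n$ as the prior on $H$. Let $\PP_0$ be the law of $\mathbf Z=(Z_i)_i$ when $m=0$, and put
\[
X_H=V_n^{-1/2}(\mathbf Z'A_H\mathbf Z-b_{0H}),\qquad B_H=V_n^{-1/2}\Sigma^{1/2}A_H\Sigma^{1/2}.
\]
Lemma \ref{l:mom} gives $\|\Sigma\|_\op\prec\tau_n$, so $\|B_H\|_\op\le Cn^{-c}$. By \eqref{eq:quad} and \eqref{eq:cov},
\[
2\tr(B_HB_{\tH})=\Cov_0(X_H,X_{\tH})=R(H,\tH)+O(n^{-c}).
\]
Expand $-\frac12\log\det(I-2B)-\tr B$ at $B=sB_H+tB_{\tH}$. Uniformly for $s,t=O(\sqrt{\log n})$, this yields
\begin{equation}\label{eq:mgf}
\log\E_0e^{sX_H+tX_{\tH}}=\tfrac12(s^2+t^2)+stR(H,\tH)+o(1).
\end{equation}

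Fix $\epsilon>0$. Put $z_H=u_n(H)+x+\epsilon$, and let $\PP_H$ have density $L_H=e^{z_HX_H}/\E_0e^{z_HX_H}$ with respect to $\PP_0$. Then $\PP_H$ is the law of $\mathbf m+\ve$, where $\mathbf m$ is independent of $\ve$, centered and Gaussian, with covariance
\[
C_H=2z_H\Sigma^{1/2}B_H(I-2z_HB_H)^{-1}\Sigma^{1/2}.
\]
The variable $V_n^{-1/2}\mathbf m'A_H\mathbf m$ has mean $z_H+o(1)$ and variance $O(n^{-c})$. The projection of $\mathbf m$ on the linear model has expected squared norm at most $p\|C_H\|_\op\le Cn^{-c}\tau_n$. Removing it therefore changes that variable by $o_p(1)$. Finally, $\E\|\mathbf m\|^2=\tr C_H\prec\tau_n|H|^{-1/2}$, which is $o(\tau_n\omega_n^{-d/2})$ by (A7). Consequently $\mathbf m\in\mathcal A_n(x)$ with probability tending to one, uniformly in $H$.

Let $\bar M_n$ be $M_n$ normalized to a probability on $\cH_n$, and put
\[
\tilde L_H=L_H\I\{X_H\le u_n(H)-\epsilon\},\qquad\tilde L=\int\tilde L_H\,d\bar M_n(H).
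\]
By \eqref{eq:mgf}, $X_H-z_H$ is asymptotically standard normal under $\PP_H$, uniformly in $H$. Hence $\E_0\tilde L\to\Phi(-x-2\epsilon)$.

To compute $\E_0\tilde L^2$, write $u=u_n(H)$. If $\varrho(H,\tH)>\sqrt u$, then \eqref{eq:decay} and regularity give $z_Hz_{\tH}R(H,\tH)\to0$ uniformly. By \eqref{eq:mgf}, $\E_0L_HL_{\tH}\to1$, and under the law with density proportional to $L_HL_{\tH}$ the pair $(X_H-z_H,X_{\tH}-z_{\tH})$ is asymptotically standard bivariate normal. For these pairs, $\E_0\tilde L_H\tilde L_{\tH}\to\Phi^2(-x-2\epsilon)$ uniformly.

For the other pairs, use $\E_0\tilde L_{\tH}\le1$ and
\[
\tilde L_H\le2\exp\{z_H(u-\epsilon)-z_H^2/2\}\le2e^{(u-\epsilon)^2/2}.
\]
The ball of radius $\sqrt u$ around $H$ has $\bar M_n$-mass at most $e^{C\sqrt u-u^2/2}$. These pairs thus contribute at most $C_\epsilon\sup_{\cH_n}e^{C\sqrt{u_n}-\epsilon u_n}=o(1)$. It follows that $\tilde L\to\Phi(-x-2\epsilon)$ in $L^2(\PP_0)$.

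For any test $\varphi_n$ with $\E_0\varphi_n\le\alpha+o(1)$, one obtains
\begin{align*}
\sup_{m\in\mathcal A_n(x)}\E_m(1-\varphi_n)&\ge\int\E_0\{(1-\varphi_n)L_H\}\,d\bar M_n(H)-o(1)\\
&\ge\E_0\{(1-\varphi_n)\tilde L\}-o(1)\ge(1-\alpha)\Phi(-x-2\epsilon)-o(1).
\end{align*}
Letting $\epsilon\to0$ proves (b).\qed

\end{document}
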